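\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}

\title{Band-wise Registration of Gaussian Hyperspectral Scenes:\\ Rank Four Is the Threshold for Spurious Minima\\ Arbitrarily Near the True Translations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
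\maketitle

\begin{abstract}
A hyperspectral image (HSI) can be registered during fusion by moving each band until the image fits a spectral subspace of dimension $L$. For the RAF model of Yang, Bai and Lu, Gauss--Newton convergence is stated only in an unspecified neighborhood of a solution. Two questions remain: (a) How close to the true alignment can a spurious local minimum lie? (b) When is there none? We answer both for the least-squares residual of the RAF constraints in the large-image limit. We assume band-wise translations, the exact subspace, and noise-free, band-limited Gaussian scenes whose bands share one isotropic power spectrum $S$. For (a), let $\varrho$ be the ratio of the $L$th to the first spectral singular value. There is no spurious critical point within distance $c\varrho^{1/3}$ of the truth, and none within distance $c$ if $L\le3$, where $c$ depends only on $S$. Both bounds are sharp in the worst case over $S$. For every $L\ge4$ we construct spurious minima at distance $O(\varrho^{1/3})$ as $\varrho\to0$, with a spectrum for which two-image registration has none. For (b), spurious minima are absent for all numbers of bands and all spectral covariances if and only if $|\xi|^2S(\xi)$ is nonincreasing in $|\xi|$. In that case a damped Gauss--Newton method converges from any fixed starting point, with probability tending to one as the image grows.
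\end{abstract}

\section{Introduction}
An HSI has many bands and coarse pixels, whereas a multispectral image (MSI) has few bands and fine pixels. Fusing them gives an image that is fine in both respects, provided that all bands refer to the same coordinates.

Yang, Bai and Lu \cite{RAF} proposed the RAF model, which estimates the coordinates during fusion. Its distinctive feature is that each HSI band has its own transformation, and that the transformed bands must fit a fixed spectral subspace of dimension $L$. The model is solved by a generalized Gauss--Newton (GGN) algorithm. Theorem 4.1 of \cite{RAF} states that, under a restricted eigenvalue condition, this algorithm converges quadratically near a strongly unique local minimum. It does not say how near.

In this paper, we ask how far such a local statement can be extended. For two images the picture is simple. If they are band-limited, their squared distance increases along rays from the true shift up to a radius set by the bandwidth. A subspace changes this picture, because it couples the bands with weights of both signs. Some pairs of bands attract each other and others repel. We show that these forces can balance at a wrong alignment that is arbitrarily close to the right one.

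We study the least-squares residual of the RAF constraints for band-wise translations, with the exact subspace. The scenes are noise-free, band-limited and Gaussian, with spectral covariance $\bC$ and a common isotropic power spectrum $S$. The image size tends to infinity with $\bC$ and $S$ fixed. In this setting, our contributions are the following.
\begin{itemize}
\item We show that rank four is the threshold for arbitrarily close spurious minima. For $L\le3$, a ball whose radius depends only on $S$ contains no spurious critical point. For $L=4$ this fails for some $S$, even though two-image registration with the same $S$ has no spurious critical point at all. The ranks typically used in \cite{RAF}, from 2 to 4, lie on both sides of the threshold.
\item We find the worst-case distance to a spurious minimum. It has order $\varrho^{1/3}$, where $\varrho$ is the ratio of the extreme nonzero eigenvalues of $\bC^{1/2}$. The lower bound is independent of the rank and of the number of bands.
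\item We characterize the spectra that are safe at every rank: the power per octave must be nonincreasing. For these spectra a damped GGN algorithm converges from any fixed start, with probability tending to one. Every other spectrum has arbitrarily close spurious minima at some finite rank.
\end{itemize}
Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. The proofs are in the appendices.

\section{Related work}
\subsection{Image registration}
Gauss--Newton registration goes back to Lucas and Kanade \cite{LK}. Lef\'ebure and Cohen \cite{LC} proved convergence of a coarse-to-fine version with ideal low-pass filters. Vural and Frossard \cite{VF} estimated the neighborhood in which the distance between two translated images increases along rays. Their question is the closest to ours, and we use their radial test for excluding critical points. Buchanan \textit{et al.} \cite{BYHW} proved convergence for affine registration of multichannel spike images. These results concern a single transformation between two images.

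For batches, RASL \cite{RASL} aligns images by a low-rank plus sparse decomposition. Its local convergence rests on the strong uniqueness theory of Jittorntrum and Osborne \cite{JO}, as does that of \cite{RAF}. He \textit{et al.} \cite{HZBT} align images to an explicit subspace. Li \textit{et al.} \cite{LTM} give a recovery guarantee for a linearized rank-one problem. Aguerrebere \textit{et al.} \cite{ADBS} bound the statistical accuracy of aligning many copies of one image, for flat and inverse-square spectra. We know of no earlier result that locates the spurious minima of subspace alignment as a function of the rank.

\subsection{HSI-MSI fusion}
For registered pairs, recovery guarantees are known under tensor models \cite{KFSM} and structured matrix models \cite{LWM}. They describe global minimizers. For separable least squares with a parametrized dictionary, Michelena \textit{et al.} \cite{MFP} bound the radius of strong convexity from below. Our radius is not obtained through convexity, and it comes with a matching upper bound.

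\subsection{Registration-fusion method}
Song \textit{et al.} \cite{SSF} recently proved recoverability of unregistered pairs under block-term and generative models. There the bands of each image are already aligned with each other, and the guarantees again concern global solutions. RAF \cite{RAF} moves the bands separately, which is the source of the effects studied here.

\section{Problem formulation}
\subsection{Preliminary}
The symbols $\odot$ and $\times_3$ denote the entrywise product and the mode-3 product. For $t=(t_j)$ with $t_j\in\R^2$, we put $\|t\|_\infty=\max_j|t_j|$. The Bessel functions of the first kind are $J_0,J_1,J_2$. The true alignment will always be $t=0$.

\begin{defn}[Trap]
A trap of a continuous function $f$ is a compact set $\Omega$ with $0\notin\Omega$ and $\min_\Omega f<\min_{\partial\Omega}f$. It lies within $r$ if $\|t\|_\infty\le r$ on $\Omega$.
\end{defn}

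A trap contains a local minimizer from which no continuous descent path reaches $0$. It remains a trap after a sufficiently small uniform perturbation of $f$.

\subsection{Problem formulation}
Let $\mathcal X$ be the target image, $\mathcal Y\in\R^{m\times m\times H}$ the HSI and $\mathcal Z$ the MSI. The operator $\mathcal H_{spa}$ blurs and downsamples every band in the same way. The operator $\mathcal H_{spec}$ multiplies every pixel by $\mathbf R\in\R^{h\times H}$. With a dictionary $\bD\in\R^{H\times L}$, the RAF model is
\begin{equation}\label{raf}
\min_{\mathcal L,\tau,\mathbf A,\mathcal B}\|\mathcal L\|_{\rm TNN}\quad\text{s.t.}\quad
\mathcal H_{spa}(\mathcal L\times_3\bD)=\mathcal Y\circ\tau,\qquad
\mathcal H_{spec}(\mathcal L\times_3\bD)=\mathcal Z\times_3\mathbf A+\mathcal B.
\end{equation}
Here $\tau_j$ transforms band $j$. The tensor nuclear norm (TNN) is the mean nuclear norm of the frontal slices after a discrete Fourier transform along mode 3.

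In \cite{RAF} the tensor $\mathcal B$ is unrestricted, so the second constraint can always be met. We call this the \emph{free model}. We also treat the \emph{tied model}, in which $\mathbf A=\bI$ and $\mathcal B=0$, so that the MSI is fully enforced. In either model, define
\begin{equation}\label{fm}
f_m=m^{-2}\min\big\{\|\mathcal H_{spa}(\mathcal L\times_3\bD)-\mathcal Y\circ\tau\|_F^2:\ \text{the second constraint holds}\big\}.
\end{equation}

Thus $\tau$ is feasible exactly when $f_m=0$. The GGN algorithm replaces $\mathcal Y\circ\tau$ in \eqref{raf} by its linearization. Whenever the linearized constraints are consistent, the resulting update of $\tau$ is a Gauss--Newton step for $f_m$. At a critical point with $f_m>0$ they are inconsistent, and their least-squares solution is the zero step. Hence no neighborhood of convergence can contain such a point.

\subsection{Some fundamental assumptions}
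The following assumption is in force throughout.

\begin{assumption}\label{ass}
(a). There is no noise, $\mathcal Z=\mathcal H_{spec}(\mathcal X)$, and $\mathcal H_{spa}$ is onto. The columns of $\bD$ are an orthonormal basis of a subspace $\mathbb U$ that contains all pixels of $\mathcal X$.

(b). The aligned HSI $y=\mathcal H_{spa}(\mathcal X)$ is the periodic Gaussian image
\[
y(x)=\sum_{\xi\in(2\pi/m)\mathbb Z^2\setminus\{0\}}\frac{2\pi}{m}\,S(\xi)^{1/2}\,\bC^{1/2}z_\xi\,e^{\ii\xi\cdot x}.
\]
Here $\bC\succeq0$ is real with range $\mathbb U$. The $z_\xi\in\mathbb C^H$ are standard complex Gaussian vectors, independent except for $z_{-\xi}=\bar z_\xi$.

(c). $S(\xi)=E(|\xi|)/|\xi|^2$, where $E\ge0$ is left-continuous on $(0,\infty)$ and continuous apart from finitely many jumps. Moreover, $E(k)=O(k^{-\beta})$ for some $\beta\in(0,1)$, and $k_*:=\sup\{k:E(k)>0\}$ lies in $(0,\pi)$.

(d). The transformations are translations, and $(\mathcal Y\circ\tau)_j(x)=y_j(x+t_j)$, where $t_j\in\R^2$ is the remaining error in band $j$.
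\end{assumption}

Up to a constant, $E$ is the power per octave. Part (d) is the ideal band-limited resampling that \cite{RAF} also adopts. Let $\sigma_1\ge\dots\ge\sigma_L$ be the nonzero eigenvalues of $\bC^{1/2}$, and put $\varrho=\sigma_L/\sigma_1$. We define a subspace $\mathbb V$ and an \emph{effective rank} $\ell$ by
\[
\text{free model: }\ \mathbb V=\mathbb U,\ \ \ell=L;\qquad
\text{tied model: }\ \mathbb V=\mathbb U\cap\ker\mathbf R,\ \ \ell=\dim\mathbb V+1.
\]
In the tied model, $\ell=L-h+1$ if $\mathbf R\bD$ has rank $h$. Let $\bP_U$ and $\bP_V$ be the orthogonal projectors onto $\mathbb U$ and $\mathbb V$. Put $\bP_W=\bP_U-\bP_V$ and $\bQ=\bI-\bP_V$.

In \eqref{fm}, the difference $\mathcal H_{spa}(\mathcal L\times_3\bD)-y$ ranges over all $\mathbb V$-valued images. With $y_t(x)=(y_j(x+t_j))_j$, we therefore have
\[
f_m(t)=\|r_m(t)\|_F^2,\qquad r_m(t)=m^{-1}\bQ(y_t-y).
\]
Its large-image limit is the \emph{registration energy}
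\begin{equation}\label{f}
f(t)=\int\big\|(e^{\ii\xi\cdot t_j}-1)_j\big\|_\bM^2\,S(\xi)\,d\xi,\qquad
\|u\|_\bM^2:=\|\bQ\diag(u)\bC^{1/2}\|_F^2=u^*(\bQ\odot\bC)u.
\end{equation}

Some translations cannot be detected, such as a common translation of all bands in the free model. To remove them, join bands $i$ and $j$ if $(\bP_V)_{ij}\ne0$, and call a connected component \emph{floating} if the diagonal of $\bP_W$ vanishes on it. Translating a floating component changes neither $f_m$ nor $f$. We pin one band of each floating component at $t_j=0$. The principal submatrix $\bM$ of $\bQ\odot\bC$ on the other bands is then positive definite, so $f$ vanishes only at $0$. These facts are checked in Appendix A.

\begin{proposition}\label{limit}
Fix $\bC$, $\mathbf R$, $S$ and a compact set $K$. The following limits hold in probability as $m\to\infty$.

(a). $f_m\to f$ in $C^2(K)$. The Gauss--Newton matrices $r_m'^{\top}r_m'$ converge uniformly on $K$ to a uniformly positive definite limit.

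(b). In the free model, suppose that the downsampling ratio is fixed and that $\mathcal H_{spa}$ has a right inverse bounded uniformly in $m$. Then, for each $\mu>0$ and uniformly on $K$,
\[
\frac{2}{\mu m^2}\min_{\mathcal L}\Big\{\|\mathcal L\|_{\rm TNN}+\frac\mu2\|\mathcal H_{spa}(\mathcal L\times_3\bD)-\mathcal Y\circ\tau\|_F^2\Big\}\to f(t).
\]

(c). In the free model with $\int S=\infty$, we still have $f_m\to f$ in $C^2(K)$ if $\bD$ is computed by a truncated SVD of an HSI with a fixed misregistration, as in \cite{RAF}.
\end{proposition}
The proof is in Appendix A.

\begin{remark}
By (a), a trap of $f$ is a trap of $f_m$ with probability tending to one. Under the conditions of (b) and (c), respectively, it also survives the TNN term and the estimation of $\bD$. Conversely, suppose that $f$ has no nonzero critical point in $K$. Then the same holds for $f_m$ with probability tending to one, because $\nabla f_m(0)=0$ and $\nabla^2f(0)\succ0$.
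\end{remark}

\section{The limits of the RAF model}
Our point of comparison is the registration of two copies of one image. Its energy at distance $r=|x|$ is proportional to
\begin{equation}\label{gamma}
\gamma(r)=\int(1-\cos\xi\cdot x)S(\xi)\,d\xi,\qquad\text{and}\qquad \gamma'(r)=2\pi\int_0^{k_*}J_1(kr)E(k)\,dk.
\end{equation}
We call $S$ \emph{pairwise safe} if $\gamma'(r)>0$ for all $r>0$.

\subsection{The role of the spectral rank}
We first give regions that contain no spurious critical point.

\begin{theorem}\label{lower}
Under Assumption \ref{ass}, there is $c>0$, depending only on $S$, such that the following hold in both models for all $H$, $\bC$ and $\mathbf R$.

(a). $f$ has no critical point with $0<\|t\|_\infty\le c\varrho^{1/3}$.

(b). If $\ell\le3$, then $f$ has no critical point with $0<\|t\|_\infty\le c$.

(c). If $\ell=1$ and $S$ is pairwise safe, then $0$ is the only critical point of $f$.
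\end{theorem}
The proof is in Appendix B. The next theorem shows that neither the exponent $1/3$ nor the two restrictions on $\ell$ can be improved.

\begin{theorem}\label{upper}
The following examples satisfy Assumption \ref{ass} and $\int S=\infty$. They exist in the free model, and in the tied model with an MSI that averages all bands.

(a). There is a pairwise safe $S$ such that, for every $\ell\ge4$ and all sufficiently small $\varepsilon>0$, some instance of effective rank $\ell$ has $\varrho\ge\varepsilon^3$ and a trap within $c'\varepsilon$. Here $c'$ does not depend on $\varepsilon$. In the free model with $L=4$, the number of bands can be any prescribed multiple of five.

(b). There is a pairwise safe $S$ such that, for every $\ell\ge2$, some instance of effective rank $\ell$ has a trap.
\end{theorem}
The proof is in Appendix C. Table \ref{tab} summarizes the two theorems.

\begin{table}[h]
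\centering
\caption{Distance from the truth to the nearest spurious critical point, for pairwise safe spectra.}\label{tab}
\begin{tabular}{lll}
\toprule
Effective rank & Every such $S$ and every $\bC$ & Some such $S$ and suitable $\bC$\\
\midrule
$\ell=1$ & infinite & \\
$\ell=2,3$ & at least $c(S)$ & finite\\
$\ell\ge4$ & at least $c(S)\varrho^{1/3}$ & $O(\varrho^{1/3})$ as $\varrho\to0$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
Treating the quadratic Taylor term of the residual as an error gives only a radius of order $\varrho$. We instead move band $j$ in the direction $-(1+2a|t_j|^2)t_j$, for a suitable $a=a(S)$. The Taylor terms of degree at most three then split into three orthogonal parts, each of which shrinks. The first uncontrolled term has degree four, which explains the cube root. When $\ell\le3$, the terms of degree at most three control all the others, whatever the value of $\varrho$.
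\end{remark}

\subsection{The role of the spatial spectrum}
We next determine the spectra for which no rank creates a trap.

\begin{theorem}\label{dich}
Let Assumption \ref{ass} hold.

(a). If $E$ is nonincreasing, then $t\cdot\nabla f(t)>0$ for every $t\ne0$, in both models and for all $H$, $\bC$ and $\mathbf R$.

(b). Otherwise there is an integer $\ell$ such that, for every $\varepsilon>0$, some instance of effective rank $\ell$ with at most $\ell+1$ bands has a trap within $\varepsilon$. This holds in the free model, and in the tied model with an MSI that averages all bands.
\end{theorem}
The proof is in Appendix D.

\begin{remark}
\textbf{a).} A nonincreasing $E$ forces $\int S=\infty$. Hence every spectrum of finite total power falls under (b).
\textbf{b).} The condition in (a) is L\'evy's criterion for $S(\xi)\,d\xi$ to be the L\'evy measure of a self-decomposable law \cite{Sato}, and the proof of (a) uses the same dilation argument.
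\textbf{c).} Part (b) needs more than the failure of this argument, because every direction of descent must be blocked. We adapt the known principle that only affine changes of variable preserve band-limited functions \cite{CCG}. The proof gives no explicit bound on $\ell$.
\end{remark}

\subsection{Damped GGN algorithm}
For a nonincreasing $E$, a line search extends local convergence to any fixed starting point.

\begin{algorithm}[h]
\caption{Damped GGN algorithm for the registration residual}\label{alg}
\textbf{Input:} $\mathcal Y$, $\mathcal Z$, $\bD$ and initial translations, with error $t^0$. Set $k=0$.

\quad1: Compute the minimizer $d^k$ of $\|r_m(t^k)+r_m'(t^k)d\|_F$;

\quad2: Take the largest $s\in\{1,\frac12,\frac14,\dots\}$ with $f_m(t^k+sd^k)\le f_m(t^k)+\frac s4\nabla f_m(t^k)\cdot d^k$;

\quad3: Set $t^{k+1}=t^k+sd^k$ and $k=k+1$, and return to step 1.
\end{algorithm}

\begin{theorem}\label{conv}
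Let Assumption \ref{ass} hold with $E$ nonincreasing, and fix $\bC$, $\mathbf R$ and $t^0$. With probability tending to one as $m\to\infty$, Algorithm \ref{alg} converges to $0$, and its convergence is eventually quadratic.
\end{theorem}
The proof is in Appendix E.

\section{Explicit examples}
The examples in this section are computed exactly. We report no numerical experiments.

\subsection{A trap at rank four}
The scene of Theorem \ref{upper}(a) is white texture on the unit disc of frequencies, plus strong, slowly varying shading. Five bands are displaced by $0,\varepsilon a,\dots,4\varepsilon a$, where $a\in\R^2$. The covariance is chosen so that the residual is mainly the sum of a fourth and a second difference quotient across these bands. The shading penalizes every departure from equal spacing along a line. For equal spacing and $u=|a|^2$, the texture contributes, as $\varepsilon\to0$,
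\begin{equation}\label{quartic}
\int_{|\xi|\le1}\big((\xi\cdot a)^4-(\xi\cdot a)^2\big)^2d\xi=\frac{\pi}{128}\,(7u^4-20u^3+16u^2).
\end{equation}
Here we used that $\xi_1^4$, $\xi_1^6$ and $\xi_1^8$ have integrals $\pi/8$, $5\pi/64$ and $7\pi/128$ over the disc. The polynomial in parentheses has derivative $4u(u-1)(7u-8)$. It equals $3$ at $u=1$, $1024/343<3$ at $u=8/7$, and $16$ at $u=2$. Starting from $u=8/7$, the bands must therefore climb a barrier to come together, however small $\varepsilon$ is.

\subsection{Power-law spectra}
Let $S(\xi)=|\xi|^{-\alpha}$ for $|\xi|\le k_*$, with $\alpha<3$. By Theorem \ref{dich}, traps are absent at every rank exactly when $\alpha\ge2$.

In contrast, $S$ is pairwise safe as soon as $\alpha\ge3/2$. Indeed, by \eqref{gamma}, $\gamma'(r)$ has the sign of
\[
\int_0^{k_*r}s^{3/2-\alpha}\,\sqrt s\,J_1(s)\,ds.
\]
The function $\sqrt sJ_1(s)$ solves $v''+(1-\frac3{4s^2})v=0$, whose coefficient increases. By Sturm comparison, its successive arches have strictly decreasing areas \cite{Makai}. A nonincreasing positive weight preserves this property, so the integral is positive.

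For $3/2\le\alpha<2$, two-image registration thus has no spurious critical point, while band-wise registration has arbitrarily close traps for suitable covariances. This interval contains the exponent of about $1.8$ that Ruderman and Bialek measured in natural images \cite{RB}.

\section{Conclusion}
For band-wise translations of Gaussian scenes, we have determined how close a spurious minimum of the limiting RAF residual can be to the truth. The worst-case distance is bounded below in terms of $S$ up to rank three, and has order $\varrho^{1/3}$ from rank four on. Spurious minima are absent at all ranks exactly when the power per octave is nonincreasing.

The traps use specially chosen covariances, and we do not estimate how often they occur in real data. Theorem \ref{lower} excludes critical points, but it does not assert that undamped steps converge on the whole ball. Noise, aliasing and spatially varying transformations are left for future work.

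\begin{thebibliography}{99}
\bibitem{RAF} K. Yang, M. Bai and T. Lu. A hybrid registration and fusion method for hyperspectral super-resolution. arXiv:2407.05279, 2024.
\bibitem{LK} B. D. Lucas and T. Kanade. An iterative image registration technique with an application to stereo vision. \emph{Proc. IJCAI}, 1981.
\bibitem{LC} M. Lef\'ebure and L. D. Cohen. Image registration, optical flow and local rigidity. \emph{J. Math. Imaging Vision}, 14, 2001.
\bibitem{VF} E. Vural and P. Frossard. Analysis of descent-based image registration. \emph{SIAM J. Imaging Sci.}, 6, 2013.
\bibitem{BYHW} S. Buchanan, J. Yan, E. Haber and J. Wright. Resource-efficient invariant networks: exponential gains by unrolled optimization. arXiv:2203.05006, 2022.
\bibitem{RASL} Y. Peng, A. Ganesh, J. Wright, W. Xu and Y. Ma. RASL: robust alignment by sparse and low-rank decomposition for linearly correlated images. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 34, 2012.
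\bibitem{JO} K. Jittorntrum and M. R. Osborne. Strong uniqueness and second order convergence in nonlinear discrete approximation. \emph{Numer. Math.}, 34, 1980.
\bibitem{HZBT} J. He, D. Zhang, L. Balzano and T. Tao. Iterative Grassmannian optimization for robust image alignment. arXiv:1306.0404, 2013.
\bibitem{LTM} Y. Li, M. Tofighi and V. Monga. Robust alignment for panoramic stitching via an exact rank constraint. arXiv:1904.04158, 2019.
\bibitem{ADBS} C. Aguerrebere, M. Delbracio, A. Bartesaghi and G. Sapiro. Fundamental limits in multi-image alignment. \emph{IEEE Trans. Signal Process.}, 64, 2016.
\bibitem{KFSM} C. I. Kanatsoulis, X. Fu, N. D. Sidiropoulos and W.-K. Ma. Hyperspectral super-resolution: a coupled tensor factorization approach. arXiv:1804.05307, 2018.
\bibitem{LWM} H. Liu, R. Wu and W.-K. Ma. Is there any recovery guarantee with coupled structured matrix factorization for hyperspectral super-resolution? arXiv:1907.12728, 2019.
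\bibitem{MFP} S. Michelena, M. Ferreira Da Costa and J. Picheral. Local geometry of least squares for unmixing signals with parameter-dependent dictionaries. arXiv:2605.00585, 2026.
\bibitem{SSF} J. Song, S. Shrestha and X. Fu. Unregistered spectral image fusion: unmixing, adversarial learning, and recoverability. arXiv:2603.21510, 2026.
\bibitem{Sato} K. Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}, Section 15. Cambridge University Press, 1999.
\bibitem{CCG} G. A. Chac\'on, G. R. Chac\'on and J. Gim\'enez. Composition operators on spaces of entire functions. \emph{Proc. Amer. Math. Soc.}, 135, 2007.
\bibitem{Makai} E. Makai. On a monotonic property of certain Sturm--Liouville functions. \emph{Acta Math. Acad. Sci. Hungar.}, 3, 1952.
\bibitem{RB} D. L. Ruderman and W. Bialek. Statistics of natural images: scaling in the woods. \emph{Phys. Rev. Lett.}, 73, 1994.
\bibitem{DF} T. A. Driscoll and B. Fornberg. Interpolation in the limit of increasingly flat radial basis functions. \emph{Comput. Math. Appl.}, 43, 2002.
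\bibitem{Ber} D. P. Bertsekas. \emph{Nonlinear Programming}, 2nd edition. Athena Scientific, 1999.
\end{thebibliography}

\appendix
\section*{Appendix}
We write $\mu_k=\int|\xi|^kS(\xi)\,d\xi$, which is finite for $k\ge2$. By isotropy,
\begin{equation}\label{iso}
\int(\xi\cdot x)\,\xi\,S\,d\xi=\tfrac12\mu_2\,x,\qquad \int(\xi\cdot x)^3\,\xi\,S\,d\xi=\tfrac38\mu_4|x|^2x.
\end{equation}
The letter $c$ denotes positive constants that may change from line to line.

\section{Basic Lemmas and the Proof of Proposition \ref{limit}}
\begin{lemma}\label{dir}
For $u\in\mathbb C^H$, put
\[
\mathcal D(u)=\tfrac12\sum_{i,j}(\bP_V)_{ij}^2|u_i-u_j|^2+\sum_j(\bP_W)_{jj}|u_j|^2.
\]
Then $\frac12\sigma_L^2\mathcal D(u)\le\|u\|_\bM^2\le\sigma_1^2\mathcal D(u)$.
\end{lemma}
\noindent\textbf{Proof:} The two terms of $\mathcal D(u)$ are $a=\|\bQ\diag(u)\bP_V\|_F^2$ and $b=\|\diag(u)\bP_W\|_F^2$. We have
\[
\|\bQ\diag(u)\bP_U\|_F^2=a+b-\|\bP_V\diag(u)\bP_W\|_F^2.
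\]
The subtracted term is at most $b$. It equals $\|\bP_W\diag(\bar u)\bP_V\|_F^2$, which is at most $a$ because $\bP_W\preceq\bQ$. So the left side lies between $\max\{a,b\}$ and $a+b$. Finally, $\sigma_L^2\bP_U\preceq\bC\preceq\sigma_1^2\bP_U$. \qed

\medskip
The form $\mathcal D$ vanishes exactly on vectors that are constant on each floating component and zero elsewhere. Hence $\bM\succ0$ after pinning. Let $\Phi_t=\diag(e^{\ii\xi\cdot t_j})$, and let $s$ translate one floating component. Then $\Phi_s$ commutes with $\bQ$, and $\bQ(\Phi_s-\bI)\bC^{1/2}=0$ by the lemma. Thus
\[
\bQ(\Phi_{t+s}-\bI)\bC^{1/2}=\Phi_s\bQ(\Phi_t-\bI)\bC^{1/2},
\]
which proves the invariance claimed in Section 3.

\begin{lemma}\label{allM}
Let $p\ge2$. Every real positive definite $p\times p$ matrix occurs as $\bM$ in the free model with $H=p+1$, and in the tied model with $H=p$ and $\mathbf R=\one^\top/p$. In both cases $\ell=p$ and $\varrho^{-2}\le(p+1)\operatorname{cond}(\bM)$.
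\end{lemma}
\noindent\textbf{Proof:} In the tied model, take $\bC=p\bM$. Then $\mathbb V=\one^\perp$ and $\bQ=\one\one^\top/p$, so $\bQ\odot\bC=\bM$.

In the free model, number the bands $0,\dots,p$. Put $\mathbf J=[-\one,\bI_p]$ and $\bC=(p+1)\mathbf J^\top\bM\mathbf J$. Then $\mathbb V=\one^\perp$ and $\bQ\odot\bC=\mathbf J^\top\bM\mathbf J$, and pinning band $0$ leaves $\bM$. The bound on $\varrho$ follows because $\mathbf J\mathbf J^\top$ has eigenvalues $1$ and $p+1$. \qed

\medskip
\noindent\textbf{Proof of Proposition \ref{limit}:} (a). Put $a_\xi=(2\pi/m)^2S(\xi)$. Since $k_*<\pi$, Parseval's identity gives
\[
f_m(t)=\sum_\xi a_\xi\|\bQ(\Phi_t-\bI)\bC^{1/2}z_\xi\|^2.
\]
On a ball containing $K$, each $t$-derivative of a summand, including the one of order zero, is bounded by $cm^{-2}|\xi|^{-\beta}|z_\xi|^2$. The mean of a derivative of $f_m$ is therefore a Riemann sum that converges to the same derivative of $f$. Its variance is $O(m^{-4}\sum_{|\xi|\le k_*}|\xi|^{-2\beta})=O(m^{-2})$. This gives pointwise convergence. The supremum of the third derivatives has bounded mean, so a finite net gives convergence in $C^2(K)$.

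The same argument applies to $r_m'^\top r_m'$. Its limit is the form
\[
d\mapsto\int\|(\xi\cdot d_j\,e^{\ii\xi\cdot t_j})_j\|_\bM^2S\,d\xi\ \ge\ \tfrac12\mu_2\lambda_{\min}(\bM)|d|^2.
\]

(b). The left side is at least $f_m$. For the reverse bound, insert the least-squares solution $\mathcal L$ of minimal norm. Since $\sum a_\xi=O(m^\beta)$, we have $\|\mathcal L\|_F\le c\|y\|_F=O_P(m^{1+\beta/2})$. By Cauchy--Schwarz, $\|\mathcal L\|_{\rm TNN}\le c\sqrt m\|\mathcal L\|_F=o_P(m^2)$.

(c). Let $\Gamma$ and $\hat\Gamma$ be the $H\times H$ Gram matrices, divided by $m^2$, of $y$ and of the observed image $y_s$. The cross term in $\hat\Gamma-\Gamma$ is
\[
\sum_\xi a_\xi(\Phi_s-\bI)\bC^{1/2}z_\xi z_\xi^*\bC^{1/2}.
\]
Its mean is bounded, as one sees by pairing $\xi$ with $-\xi$. Its variance is $O(\sum a_\xi^2|\xi|^2)=O(m^{2\beta-2})$. Also $m^{-1}(y_t-y)$ and its $t$-derivatives are $O_P(1)$ uniformly on compact sets. Hence $\delta:=\|\hat\Gamma-\Gamma\|=O_P(1)$.

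The law of large numbers on $|\xi|\ge\eta$, with $\eta$ arbitrarily small, and $\int S=\infty$ give $\lambda_L(\Gamma)\to\infty$. Let $\hat\bQ$ project onto the complement of the leading $L$ eigenvectors of $\hat\Gamma$. Weyl's inequality gives $\|\hat\bQ\hat\Gamma\|\le\delta$, so $\|\hat\bQ\Gamma\|\le2\delta$. Therefore
\[
\|\hat\bQ\Gamma^{1/2}\|\le2\delta\lambda_L(\Gamma)^{-1/2}\to0,\qquad\|\hat\bQ-\bQ\|=\|\hat\bQ\bP_U\|\le2\delta\lambda_L(\Gamma)^{-1}\to0.
\]
The new residual differs from $r_m$ by $m^{-1}(\hat\bQ y+(\hat\bQ-\bQ)(y_t-y))$, which tends to zero in $C^2(K)$. \qed

\section{The Proof of Theorem \ref{lower}}
The restriction on the rank enters only through the following lemma.

\begin{lemma}\label{kry}
Let $\bT$ be real and diagonal with $\|\bT\|\le1$, and let $w\in\R^H$. Suppose that $w\in\mathbb V$ and $\dim\mathbb V\le3$, or that $\dim\mathbb V\le2$. Put $\delta=\max_{1\le k\le3}\|\bQ\bT^kw\|$. Then $\|\bQ\bT^nw\|\le53^{n-3}\delta$ for $n\ge3$.
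\end{lemma}
\noindent\textbf{Proof:} The vectors $\bP_V\bT^kw$ are linearly dependent, for $0\le k\le3$ in the first case and for $1\le k\le3$ in the second. So there is a monic polynomial $q(z)=\prod_i(z-z_i)$ of degree at most three with $\bP_Vq(\bT)w=0$ and $q(0)\bQ w=0$. It follows that
\[
\|q(\bT)w\|=\|\bQ q(\bT)w\|\le\delta\prod_i(1+|z_i|).
\]
Let $q_0$ be the product of the factors with $|z_i|\le2$. Each other factor satisfies $\|(\bT-z_i)^{-1}\|\le3/(1+|z_i|)$. Hence $\|q_0(\bT)w\|\le27\delta$. The nonleading coefficients of $q_0$ have absolute sum at most $26$. Applying $\bQ\bT^{n-\deg q_0}$ gives, for $n\ge4$,
\[
\|\bQ\bT^nw\|\le27\delta+26\max_{n-3\le k<n}\|\bQ\bT^kw\|.
\]
The claim follows by induction. \qed

\medskip
\noindent\textbf{Proof of the theorem:} Let $t\ne0$ and $r=\|t\|_\infty\le1/300$. For a multi-index $\nu$, write $t^\nu=(t_j^\nu)_j$, and put $A_n=\max_{|\nu|=n}\|t^\nu\|_\bM$. Then $A_1>0$.

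\emph{Step 1: a direction of ascent.} Put $a=\mu_4/(8\mu_2)$ and $v(x)=(1+2a|x|^2)x$. Define
\[
g_1=\ii(1-a|x|^2)\,\xi\cdot x,\qquad g_2=-\tfrac12(\xi\cdot x)^2,\qquad g_3=-\tfrac{\ii}6(\xi\cdot x)^3+\ii a|x|^2\,\xi\cdot x.
\]
Taylor expansion in $x$ gives
\begin{equation}\label{tay}
e^{\ii\xi\cdot x}-1=g_1+g_2+g_3+O(|x|^4),\qquad
\ii\,\xi\cdot v(x)\,e^{\ii\xi\cdot x}=g_1+2g_2+3g_3+O(|x|^4).
\end{equation}
Substitute $x=t_j$ for each band, and regard the results as vector-valued functions of $\xi$ with squared norm $\int\|\cdot\|_\bM^2S\,d\xi$. Denote them by $G_1,G_2,G_3$, and denote the two remainders by $R$ and $R'$.

By parity, $G_2$ is orthogonal to $G_1$ and $G_3$. By \eqref{iso} and the choice of $a$, the function $g_3$ is orthogonal in $L^2(S)$ to every linear function of $\xi$. Hence $G_3\perp G_1$. Put $N^2=\sum_k\|G_k\|^2$. The direction $(v(t_j))_j$ fixes the pinned bands, and half the derivative of $f$ along it is
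\[
\operatorname{Re}\Big\langle\sum_kG_k+R,\ \sum_kkG_k+R'\Big\rangle\ge N^2-3N\|R\|-N\|R'\|-\|R\|\|R'\|.
\]
This is positive if $\|R\|,\|R'\|\le N/5$.

We have $\sum_kG_k=\sum_{1\le|\nu|\le3}(\ii\xi)^\nu t^\nu/\nu!$. The nine monomials $\xi^\nu$ are linearly independent in $L^2(S)$, so $N\ge c(A_1+A_2+A_3)$. The Taylor coefficients of the two left sides in \eqref{tay} have summable $L^2(S)$ norms, because $\|\xi^\nu\|_{L^2(S)}\le k_*^{|\nu|-1}\mu_2^{1/2}$. So $\|R\|+\|R'\|\le c\sum_{n\ge4}A_n$. Consequently there is $c_0=c_0(S)>0$ such that $t$ is not critical whenever
\begin{equation}\label{crit}
\sum_{n\ge4}A_n\le c_0(A_1+A_2+A_3).
\end{equation}

\emph{Step 2: part (a).} For $|\nu|=n$, the monomial $x^\nu$ vanishes at $0$ and is $nr^{n-1}$-Lipschitz on the disc of radius $r$. The weights in $\mathcal D$ are nonnegative, so
\[
\mathcal D(t^\nu)\le(nr^{n-1})^2\big(\mathcal D(t^{(1,0)})+\mathcal D(t^{(0,1)})\big).
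\]
Lemma \ref{dir} gives $A_n\le2\varrho^{-1}nr^{n-1}A_1$. Thus $\sum_{n\ge4}A_n\le c\varrho^{-1}r^3A_1$, and \eqref{crit} holds when $r^3/\varrho$ is small enough in terms of $S$.

\emph{Step 3: part (b).} For a unit vector $\omega\in\R^2$, apply Lemma \ref{kry} to $\bT=\diag(\omega\cdot t_j)/r$ and to each column of $\bC^{1/2}$. Summing the squares over the columns gives
\[
\|(\omega\cdot t)^n\|_\bM\le(53r)^{n-3}\sum_{k=1}^3\|(\omega\cdot t)^k\|_\bM\le3(53r)^{n-3}(A_1+A_2+A_3).
\]
By the polarization formula, the norm of a symmetric $n$-linear map is at most $n^n/n!\le e^n$ times its norm on the diagonal. Hence $A_n\le3e^n(53r)^{n-3}(A_1+A_2+A_3)$. Summing over $n\ge4$ shows that \eqref{crit} holds when $r$ is small enough in terms of $S$.

\emph{Step 4: part (c).} Now let $t\neq0$ be arbitrary. In the free model with $L=1$, we have $\bC=\sigma_1^2\bP_V$, so $f=\sigma_1^2\sum_{i,j}(\bP_V)_{ij}^2\gamma(|t_i-t_j|)$. In the tied model with $\mathbb V=0$, we have $f=2\sum_j\bC_{jj}\gamma(|t_j|)$. In both cases $\gamma'>0$ gives $t\cdot\nabla f(t)>0$. \qed

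\section{The Proof of Theorem \ref{upper}}
We first turn difference quotients across bands into derivatives. The device is related to the flat limit of kernel interpolation \cite{DF}.

Fix $d\in\{1,2\}$. Let $\mathbb P_n$ be the space of real polynomials on $\R^d$ of degree at most $n$ that vanish at $0$. For $q\in\mathbb P_n$ and a map $\varphi\in\mathbb P_n^2$ from $\R^d$ to $\R^2$, define
\[
[q](\varphi)=\int\big|\,q(\partial)e^{\ii\xi\cdot\varphi}(0)\,\big|^2S(\xi)\,d\xi.
\]
This is a polynomial in the coefficients of $\varphi$. It is finite because the integrand is $O(|\xi|^2)S(\xi)$.

\begin{lemma}\label{jet}
Let finitely many polynomials $q_k$ span $\mathbb P_n$, and put $p=\dim\mathbb P_n$. Suppose that $F=\sum_k[q_k]$ has a trap $\Omega\subset\mathbb P_n^2$. Then there is $c$ such that, for all small $\varepsilon>0$, some symmetric $p\times p$ matrix $\bM_\varepsilon$ with eigenvalues in $[c^{-1}\varepsilon^{-2},c\varepsilon^{-2n}]$ gives an energy \eqref{f} with a trap within $c\varepsilon$.
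\end{lemma}
\noindent\textbf{Proof:} Choose nodes $x_1,\dots,x_p$ at which evaluation is a bijection $\mathbb P_n\to\R^p$. For $q\in\mathbb P_n$, define $w^\varepsilon(q)\in\R^p$ by
\[
\sum_jw^\varepsilon_j(q)P(\varepsilon x_j)=q(\partial)P(0)\qquad\text{for all }P\in\mathbb P_n.
\]
Put $\bM_\varepsilon=\sum_kw^\varepsilon(q_k)w^\varepsilon(q_k)^\top$. Since $w^\varepsilon(x^\nu)=\varepsilon^{-|\nu|}w^1(x^\nu)$, we have $\bM_\varepsilon=\mathbf W\Delta\mathbf G\Delta\mathbf W^\top$. Here $\Delta=\diag(\varepsilon^{-|\nu|})$, while the invertible matrix $\mathbf W$ and the matrix $\mathbf G\succ0$ are fixed. This gives the eigenvalue bounds.

For $\varphi\in\Omega$ and $|\xi|\le k_*$, the remainder of the degree-$n$ Taylor polynomial of $e^{\ii\xi\cdot\varphi}-1$ at $\varepsilon x_j$ is $O(|\xi|\varepsilon^{n+1})$. Therefore
\[
\sum_jw_j^\varepsilon(q_k)\big(e^{\ii\xi\cdot\varphi(\varepsilon x_j)}-1\big)=q_k(\partial)e^{\ii\xi\cdot\varphi}(0)+O(|\xi|\varepsilon).
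\]
Thus $f((\varphi(\varepsilon x_j))_j)\to F(\varphi)$ uniformly on $\Omega$. The map $\varphi\mapsto(\varphi(\varepsilon x_j))_j$ is a linear bijection of norm $O(\varepsilon)$, so the image of $\Omega$ is the required trap. \qed

\medskip
\noindent\textbf{Proof of (a):} \emph{Step 1: the spectrum.} For $\Lambda\ge1$ and $0<\eta\le1$, take
\[
S=\one_{|\xi|\le1}+\Lambda S_\eta,\qquad S_\eta(\xi)=\frac{2}{\pi\eta^2|\xi|^2}\one_{|\xi|\le\eta}.
\]
By \eqref{gamma},
\[
r\gamma'(r)=2\pi J_2(r)+4\Lambda\eta^{-2}\big(1-J_0(\eta r)\big).
\]
We have $|J_2(r)|\le\min\{r^2,1\}$ and $1-J_0(s)\ge c\min\{s^2,1\}$. Hence $S$ is pairwise safe for all large $\Lambda$, whatever the value of $\eta$.

\emph{Step 2: a trap among polynomial curves.} Take $d=1$ and $n=4$, and write $\varphi(x)=\sum_{k=1}^4a_kx^k/k!$ with $a_k\in\R^2$. Put
\[
F=[x^4+x^2]+\Lambda^{-1/2}\big([x^2]+[x^3]\big)+\Lambda^{-2}[x].
\]
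We have $q(\partial)e^{\ii\xi\cdot\varphi}(0)=\ii\xi\cdot q(\partial)\varphi(0)+O(|\xi|^2)$ and $\int(\xi\cdot v)^2S_\eta\,d\xi=|v|^2$. As $\eta\to0$ with $\Lambda$ fixed, $F$ therefore converges uniformly on compact sets to
\[
F^\Lambda=F_0+\Lambda|a_4+a_2|^2+\Lambda^{1/2}\big(|a_2|^2+|a_3|^2\big)+O(\Lambda^{-1/2}).
\]
Here $F_0=\int_{|\xi|\le1}|(\partial^4+\partial^2)e^{\ii\xi\cdot\varphi}(0)|^2d\xi$, and the last term is nonnegative.

When $a_2=a_3=a_4=0$, the value of $F_0$ is \eqref{quartic} with $u=|a_1|^2$. Let $\varphi_*$ be such a linear map with $u=8/7$, and put
\[
\Omega=\big\{1\le|a_1|^2\le2,\quad|a_2|,\ |a_3|,\ |a_4+a_2|\le\delta\big\}.
\]
By the values computed after \eqref{quartic}, we can fix $\delta>0$ so that the minimum of $F_0$ on the faces $|a_1|^2\in\{1,2\}$ exceeds $F_0(\varphi_*)$. On every other face, $F^\Lambda\ge\Lambda^{1/2}\delta^2$. Since $F^\Lambda(\varphi_*)\to F_0(\varphi_*)$, the set $\Omega$ is a trap of $F^\Lambda$ for large $\Lambda$. Fix such a $\Lambda$, large enough for Step 1 as well. Then fix $\eta$ so small that $\Omega$ is a trap of $F$. This determines $S$.

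\emph{Step 3: the instances.} Lemma \ref{jet} gives $4\times4$ matrices $\bM_\varepsilon$ of condition number $O(\varepsilon^{-6})$ with traps within $O(\varepsilon)$. For $\ell>4$, use $\bM_\varepsilon\oplus\varepsilon^{-2}\bI_{\ell-4}$. This adds $2\varepsilon^{-2}\gamma(|t_j|)$ to the energy for each new band, so the product of the old trap with discs of radius $\varepsilon$ is a trap. Lemma \ref{allM} gives instances with $\varrho\ge c\varepsilon^3$. Rescaling $\varepsilon$ proves the first assertion.

\emph{Step 4: more bands.} In the free model with $L=4$, use the nodes $x_j=j$. The vector $w^\varepsilon(x^4+x^2)$ is $\varepsilon^{-4}$ times the fourth difference, up to $O(\varepsilon^{-2})$. Hence $\bC_{jj}\ge c\varepsilon^{-8}$ for $0\le j\le4$.

Fix $N\ge2$ and replace $\bC$ by $\bC\otimes(\one\one^\top/N)$, with $\one\in\R^N$. The nonzero eigenvalues do not change. The quadratic form in \eqref{f} becomes
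\[
\|\langle u\rangle\|_\bM^2+\sum_{j=0}^4\bC_{jj}\operatorname{Var}_j(u),
\]
where $\langle u\rangle_j$ and $\operatorname{Var}_j(u)$ are the mean and variance of $u$ over the $N$ copies of band $j$.

Up to a common translation, every configuration has a unique form $t_{jl}=\varphi(\varepsilon j)+s_{jl}$ with $\sum_ls_{jl}=0$. Consider the set where $\varphi\in\Omega$ and $\max|s_{jl}|\le\varepsilon^3$. There $s$ changes the means by $O(|\xi|^2\varepsilon^6)$, and hence changes $\|\langle u\rangle\|_\bM$ by $O(|\xi|^2\varepsilon^2)$. So the first term integrates to $F(\varphi)+o(1)$. The integral of the second term vanishes at $s=0$ and is at least $c\varepsilon^{-2}/N$ when $\max|s_{jl}|=\varepsilon^3$. This set is therefore a trap for small $\varepsilon$. \qed

\medskip
\noindent\textbf{Proof of (b):} Take $S=(1+\Lambda|\xi|^{-2})\one_{|\xi|\le1}$, so that
\[
r\gamma'(r)=2\pi\big(J_2(r)+\Lambda(1-J_0(r))\big).
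\]
The function $-J_2/(1-J_0)$ tends to $-1/2$ at $0$, tends to $0$ at infinity, and is positive somewhere. Let $\Lambda_0>0$ be its maximum and $r_0$ its largest maximizer.

For $\Lambda=\Lambda_0$, the analytic function $\gamma'$ vanishes at $r_0$ and is positive beyond it. So $\gamma''(s)>0$ and $\gamma'(s)/\gamma''(s)\to0$ as $s\downarrow r_0$. Fix $s>r_0$ so close to $r_0$ that $b=\gamma'(s)/\gamma'(2s)$ satisfies $b<1/2$ and $\gamma''(s)>2b|\gamma''(2s)|$. Then
\[
\Psi(s_1,s_2)=\gamma(s_1)+\gamma(s_2)-b\gamma(s_1+s_2)
\]
has zero gradient and a positive definite Hessian at $(s,s)$. Hence $\Psi(s,s)<\min_{\partial K}\Psi$ for a small square $K$ around $(s,s)$. This inequality persists when $\Lambda$ is increased slightly, and $S$ is then pairwise safe.

Take the positive definite form $\|u\|_\bM^2=|u_1|^2+|u_2|^2-b|u_1-u_2|^2$. Then
\[
f(t)=2\big(\gamma(|t_1|)+\gamma(|t_2|)-b\gamma(|t_1-t_2|)\big)\ge2\Psi(|t_1|,|t_2|),
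\]
with equality when $t_1$ and $t_2$ point in opposite directions. So $\{t:(|t_1|,|t_2|)\in K\}$ is a trap. Lemma \ref{allM}, applied to $\bM\oplus\bI_{\ell-2}$ as in Step 3, completes the proof. \qed

\section{The Proof of Theorem \ref{dich}}
\noindent\textbf{Proof of (a):} Fix $t\ne0$, and put
\[
g(k)=\int_{|\omega|=1}\big\|(e^{\ii k\omega\cdot t_j}-1)_j\big\|_\bM^2\,d\omega.
\]
Then $g(0)=0$ and $g'(k)=O(k)$. Since $\bM\succ0$, we have $g(k)>0$ for $k>0$. In polar coordinates, $f(st)=\int_0^{k_*}g(sk)E(k)\,dk/k$. For $\lambda>0$, the set $\{E>\lambda\}$ is an interval with endpoints $0$ and $k_\lambda$, and $k_\lambda>0$ for small $\lambda$. By Fubini's theorem,
\[
t\cdot\nabla f(t)=\int_0^{k_*}g'(k)E(k)\,dk=\int_0^\infty g(k_\lambda)\,d\lambda>0.
\]
\qed

\medskip
\noindent\textbf{Proof of (b):} By Lemmas \ref{allM} and \ref{jet}, it suffices to construct a trap of some $F=\sum_k[q_k]$, where the $q_k$ span $\mathbb P_n$. We take $d=2$. One part of $F$ will resist small linear contractions of the identity map. The other will resist expansions and nonlinear deformations.

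\emph{Step 1: resisting contraction.} Since $E$ is not nonincreasing, there is a nonnegative $\chi\in C_c^\infty(0,k_*)$ with $\int\chi'E<0$. The same inequality holds for $\chi(k)+\theta k^2$ if $\theta>0$ is small, because $\int kE<\infty$. Approximate the smooth function $(\chi(\sqrt u)/u+\theta)^{1/2}$ in $C^1[0,k_*^2]$ by a real polynomial $P$. For a close enough approximation,
\[
g(k):=k^2P(k^2)^2\qquad\text{satisfies}\qquad\int_0^{k_*}g'(k)E(k)\,dk<0.
\]
Put $F_0=[x_1P(-|x|^2)]+[x_2P(-|x|^2)]$. It depends only on the derivatives of $\varphi$ at $0$ up to the order $n_0=2\deg P+1$. For a linear map $\varphi(x)=Ax$,
\[
F_0(A)=\int g(|A^\top\xi|)S(\xi)\,d\xi.
\]
By isotropy, this is a symmetric polynomial in the two singular values of $A$. Each of its partial derivatives at $(1,1)$ equals $\pi\int g'E<0$. So, for a small $\delta\in(0,1)$, we have $F_0(A)>F_0(I)$ whenever $\|A\|\le1$ and $\|A\|_F^2=2-\delta$. By compactness, there are $\lambda>1$ and $\eta>0$ such that
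\begin{equation}\label{gap}
\|A\|\le\lambda\ \text{ and }\ \|A\|_F^2=2-\delta\qquad\Longrightarrow\qquad F_0(A)\ge F_0(I)+3\eta.
\end{equation}

\emph{Step 2: the second part of $F$.} For $n\le\infty$, put
\[
W_n=\sum_{k=1}^n(\lambda k_*)^{-2k}\sum_{|\nu|=k}\frac{k!}{\nu!}[x^\nu].
\]
For the identity map, $W_\infty(I)=\sum_k(\lambda k_*)^{-2k}\mu_{2k}\le\mu_2k_*^{-2}\sum_k\lambda^{-2k}<\infty$. Choose $\zeta>0$ with $\zeta W_\infty(I)\le\eta$, and put $F_n=F_0+\zeta W_n$ for $n\ge n_0$. The polynomials that occur in $F_n$ span $\mathbb P_n$. Define
\[
\Omega_n=\big\{\varphi\in\mathbb P_n^2:\ F_n(\varphi)\le F_0(I)+2\eta,\quad\|D\varphi(0)\|_F^2\ge2-\delta\big\}.
\]

The derivative $\partial^\nu e^{\ii\xi\cdot\varphi}(0)$ equals $\ii\xi\cdot\partial^\nu\varphi(0)$ plus a polynomial in $\xi$ without constant term, whose coefficients are polynomials in lower derivatives of $\varphi$. By \eqref{iso} and induction on $|\nu|$, each $\partial^\nu\varphi(0)$ is bounded on $\Omega_n$, uniformly in $n$. In particular, $\Omega_n$ is compact. It excludes $0$ and contains the identity, where $F_n\le F_0(I)+\eta$.

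Suppose that $\Omega_n$ has no point with $\|D\varphi(0)\|_F^2=2-\delta$. Then $F_n=F_0(I)+2\eta$ on $\partial\Omega_n$, so $\Omega_n$ is a trap. It remains to show that this happens for some $n$.

\emph{Step 3: only linear maps survive.} Otherwise, choose such a point in every $\Omega_n$. A diagonal subsequence converges coefficientwise to a real formal power series $\varphi$ with
\[
W_\infty(\varphi)<\infty,\qquad F_0(\varphi)\le F_0(I)+2\eta,\qquad\|D\varphi(0)\|_F^2=2-\delta.
\]
The first property holds because each partial sum of $W_\infty$ passes to the limit and is at most $(F_0(I)+2\eta)/\zeta$. By Tonelli's theorem, for $S$-almost every $\xi$,
\[
\sum_k(\lambda k_*)^{-2k}\sum_{|\nu|=k}\frac{k!}{\nu!}\big|\partial^\nu e^{\ii\xi\cdot\varphi}(0)\big|^2<\infty.
\]
Fix such a $\xi$ and any unit vector $\omega$. By Cauchy--Schwarz, the formal series $u(z)=\exp(\ii\xi\cdot\varphi(z\omega))$ satisfies $|u^{(k)}(0)|\le c(\lambda k_*)^k$. It therefore defines an entire function of exponential type. The series with conjugate coefficients is also entire, and the product of the two is $1$. Hence $u$ has no zeros. Hadamard's factorization theorem gives $u(z)=e^{bz}$, and the derivative bound gives $|b|\le\lambda k_*$.

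Taking formal logarithms, we obtain $\ii\xi\cdot\varphi(z\omega)=bz$. The admissible $\xi$ span $\R^2$ and $\omega$ is arbitrary, so $\varphi(x)=Ax$ is linear. Moreover, $|A^\top\xi|\le\lambda k_*$ on the support of $S$. This support contains the circle $|\xi|=k_*$, so $\|A\|\le\lambda$. This contradicts \eqref{gap}. \qed

\section{The Proof of Theorem \ref{conv}}
\noindent\textbf{Proof:} Since $\int S=\infty$, the Riemann--Lebesgue lemma on annuli gives $\gamma(r)\to\infty$ as $r\to\infty$. Also $f(t)\ge2\lambda_{\min}(\bM)\sum_j\gamma(|t_j|)$. Hence $K_0=\{f\le f(t^0)+2\}$ is compact.

By Proposition \ref{limit}(a), there is a constant $b$ that bounds the Gauss--Newton directions on $K_0$ with probability tending to one. Let $K$ be the closed $b$-neighborhood of $K_0$. By the same proposition, Remark 3.1 and Theorem \ref{dich}(a), the following also hold with probability tending to one: $|f_m-f|\le1$ on $K$, the Gauss--Newton matrices are uniformly positive definite on $K$, and $0$ is the only critical point of $f_m$ in $K$.

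On this event, $t^k\in K_0$ implies $t^{k+1}\in K$ and
\[
f(t^{k+1})\le f_m(t^{k+1})+1\le f_m(t^0)+1\le f(t^0)+2.
\]
So all iterates stay in $K_0$. For Armijo descent with uniformly positive definite and bounded scaling matrices, every limit point is critical \cite[Proposition 1.2.1]{Ber}. Therefore $t^k\to0$.

Since $r_m(0)=0$ and $r_m'(0)$ is injective, we have $t^k+d^k=O(|t^k|^2)$. Thus $f_m(t^k+d^k)\le f_m(t^k)/2$ for large $k$. Finally,
\[
\nabla f_m(t^k)\cdot d^k=-2\|r_m'(t^k)d^k\|_F^2\ge-2f_m(t^k).
\]
Hence the unit step is eventually accepted, and the convergence is quadratic. \qed

\end{document}
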